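# Representation Stability and Generalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A representation is often learned from the same sample that is then used to fit a predictor, or head, on top of it. We determine what this reuse costs when the representation is stable in mean square. For every family of Lipschitz heads and every Lipschitz loss, the worst-case generalization gap is characterized, up to one logarithmic factor, by a quantity that we call the *Rademacher modulus*. For linear heads and stability $\beta$, the price of reuse is $\Theta(\sqrt\beta)$ for the absolute loss and $\tilde\Theta(\beta)$ for smooth losses, and every exponent in between occurs. For suitable heads, the price $\sqrt\beta$ persists under uniform stability. We also show that the contraction lemma fails by a polynomial factor for stable data-dependent hypothesis sets.

## 1 Introduction

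Two classical tools bound the generalization gap. If the hypothesis set is fixed in advance, the gap is governed by its Rademacher complexity. If a single hypothesis is returned by a $\beta$-uniformly stable algorithm, the gap on a sample of size $m$ is of order $\beta+m^{-1/2}$ (Bousquet and Elisseeff, 2002; Feldman and Vondrák, 2018, 2019; Bousquet et al., 2020; Nguyen-Cung and Nguyen, 2026a).

Many procedures need both tools at once. They learn a representation $\Phi_S$ from a sample $S$, and then use $S$ again to choose a head $f$ from a fixed family, by a method that need not be stable. Linear probing, stacking and residual fitting have this form.

Foster et al. (2019) introduced hypothesis set stability to analyze such procedures. Their bound for a $\beta$-uniformly stable representation is
$$2\,\mathfrak R^\diamond_m+(1+2\beta m)\sqrt{\log(1/\delta)/(2m)}.$$
Here $\mathfrak R^\diamond_m$ is a Rademacher complexity in which the representation is retrained for each sign vector. They leave it unevaluated for general heads. The second term is of order $m^{-1/2}$ only if $\beta=O(1/m)$.

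One might hope that the two classical bounds simply add, so that reusing the sample costs about $\beta$. We show that this is true for some heads and losses and false for others, and we identify the quantity that decides.

### 1.1 Contributions of this paper

**1. A complexity measure for sample reuse.** The Rademacher modulus $\omega_k(a)$ is the Rademacher complexity of the changes in loss when $k$ feature vectors move by a root-mean-square distance $a$ (Section 2). It depends only on the heads and the loss.

**2. A general learning bound.** We compare a representation trained on $S$ with one trained on an independent sample. Uniformly over all heads, their generalization gaps on $S$ differ by at most a constant times $\sum_{k=1,2,4,\dots}\omega_k(\beta\sqrt k)$ in expectation (Section 3). Under uniform stability we also give a high-probability version.

**3. A matching lower bound for every family of heads.** For each family and each $k$, some representation that is stable in mean square has a gap of order at least $\omega_k(\beta\sqrt k)$, however large the sample is (Section 4). We also give lower bounds under uniform stability. They show that the condition $\beta=O(1/m)$ of Foster et al. is necessary for the rate $m^{-1/2}$ in their setting.

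**4. Sharp rates for specific applications.** The table shows the price of reuse, meaning the term added to the bound for a fixed representation (Section 5). Each new entry is optimal, the last two up to logarithmic factors.

| Heads and loss | From earlier general bounds | This paper |
|---|---|---|
| Lipschitz, with Rademacher complexity $O(k^{-1/2})$ on $k$ points | $\beta^{1/3}$ | $\beta^{1/2}$ |
| Linear heads, loss with $(s-1)$-Hölder derivative, $1\le s<2$ | $\beta^{1/3}$ | $\beta^{s/2}$ |
| Linear heads or smooth networks, smooth loss | $\beta^{1/3}$ | $\beta\log(2/\beta)$ |
| Lipschitz, with metric entropy $H$ | $\beta H$ | $\beta\sqrt H\log m$ |

### 1.2 Related work on reusing a sample

Tuci et al. (2025) bound the expected gap of a stable random set by $2\mathfrak R_k+2k\beta$, where $\mathfrak R_k$ is a Rademacher complexity on $k$ fresh points. This gives the entries $\beta^{1/3}$ in the table. The entry $\beta H$ comes from a union bound over the tail inequality of Nguyen-Cung and Nguyen (2026a). Stability inequalities for Hilbert-valued functions (Fan and Lei, 2024; Nguyen-Cung and Nguyen, 2026b) handle linear heads with a linear loss. Section 5.4 shows that their rate does not extend to Lipschitz losses.

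In statistics, the dependence between the two stages is usually handled by an entropy condition on the first stage (van der Vaart and Wellner, 2007) or by sample splitting (Foster and Syrgkanis, 2023). Chen et al. (2022) replace splitting by stability when the second stage estimates a finite-dimensional parameter.

Our upper bound adapts the dyadic telescoping argument of Bousquet et al. (2020), keeping the supremum over heads inside each block. Mean-square stability of losses was studied by Kale et al. (2011). Parity is a familiar source of counterexamples for error estimates (Kearns and Ron, 1999). The set system used in Theorem 4 is the polynomial design of Nisan and Wigderson (1994) and DeVore (2007).

## 2 Definitions and Properties

Let $S=(z_1,\dots,z_m)$, with $m\ge2$ and $z_i=(x_i,y_i)$, be drawn i.i.d. from a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$. Features take values in a convex subset $\mathcal U$ of the unit ball of a separable Hilbert space. A *representation* assigns to each sample a map $\Phi_S:\mathcal X\to\mathcal U$ that does not depend on the order of the sample.

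A family $\mathcal F$ of heads then defines the data-dependent hypothesis set $\{f\circ\Phi_S:f\in\mathcal F\}$. Given a loss $\ell$, only the functions $g(u,y)=\ell(f(u),y)$ matter. We therefore fix a uniformly bounded family $\mathcal G$ of functions on $\mathcal U\times\mathcal Y$, each 1-Lipschitz in $u$. We write $g\circ\Phi$ for the map $(x,y)\mapsto g(\Phi(x),y)$, and
$$\nu_S(h)=\mathbb E_{z\sim\mathcal D}[h(z)]-\frac1m\sum_{i=1}^m h(z_i),\qquad \operatorname{gap}(S)=\sup_{g\in\mathcal G}|\nu_S(g\circ\Phi_S)|.$$
A bound on $\operatorname{gap}(S)$ applies to every way of choosing the head.

All maps are assumed measurable, and suprema over $\mathcal G$ are assumed to reduce to countable ones. The letters $C,c$ denote positive universal constants, $\sigma_i$ are independent uniform signs, and $0<\beta\le1$.

**Definition 1 (Representation stability).** A representation is *$\beta$-uniformly stable* if $\|\Phi_S(x)-\Phi_{S'}(x)\|\le\beta$ for all $x$ and all samples $S,S'$ that differ in one point. It is *$(\alpha,\beta)$-stable in mean square*, for $\alpha\ge\beta$, if
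$$\mathbb E\|\Phi_S(x_1)-\Phi_{S'}(x_1)\|^2\le\alpha^2,\qquad \mathbb E\|\Phi_S(x)-\Phi_{S'}(x)\|^2\le\beta^2,$$
where $S'$ is $S$ with $z_1$ replaced by an independent copy and $x$ is a fresh input.

Thus $\alpha$ measures the influence of a point on its own features, and $\beta$ its influence on other points. Uniform stability implies $(\beta,\beta)$-stability in mean square. It also implies hypothesis set stability in the sense of Foster et al. (2019, Section 5.3).

**Definition 2 (Rademacher modulus).** For $k\ge1$ and $a\ge0$, let
$$\omega_k(a)=\sup\ \mathbb E_\sigma\sup_{g\in\mathcal G}\Big|\frac1k\sum_{i=1}^k\sigma_i\big(g(u_i,y_i)-g(u_i',y_i)\big)\Big|.$$
The outer supremum is over $u_i,u_i'\in\mathcal U$ and $y_i\in\mathcal Y$ with $\frac1k\sum_i\|u_i-u_i'\|^2\le a^2$. We set
$$\Omega^*(\beta)=\sup_{k\ge1}\omega_k(\beta\sqrt k),\qquad \Omega_m(\beta)=\sum_{k\in\{1,2,4,\dots\},\ k<m}\omega_k(\beta\sqrt k).$$

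Clearly $\Omega_m(\beta)\le\lceil\log_2m\rceil\,\Omega^*(\beta)$. We also use the ordinary worst-case Rademacher complexity
$$\mathfrak R_k=\sup_{(u_i,y_i)}\mathbb E_\sigma\sup_{g\in\mathcal G}\Big|\frac1k\sum_{i=1}^k\sigma_ig(u_i,y_i)\Big|.$$

**Lemma 1.** *For $a>0$ and $b\ge0$, we have $\omega_k(b)\le\lceil b/a\rceil\,\omega_k(a)$ and $\omega_k(a)\le\min\{a,2\mathfrak R_k\}$.*

*Proof.* For the first bound, cut each segment $[u_i,u_i']$ into $\lceil b/a\rceil$ equal pieces and use the triangle inequality. The bound $a$ follows from the Lipschitz property and the Cauchy–Schwarz inequality. The bound $2\mathfrak R_k$ follows by treating the $u_i$ and the $u_i'$ separately. ∎

## 3 General learning bound for stable representations

Let $\tilde S$ be an independent copy of $S$. Training the representation on $\tilde S$ and the head on $S$ is sample splitting, to which the classical bounds apply. We compare the two procedures head by head, through
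$$\Delta=\sup_{g\in\mathcal G}\big|\nu_S(g\circ\Phi_S)-\nu_S(g\circ\Phi_{\tilde S})\big|.$$

**Theorem 1.**

*(a) If the representation is $(\alpha,\beta)$-stable in mean square, then*
$$\mathbb E\Delta\le2\omega_1(\alpha)+10\,\Omega_m(\beta).$$

*(b) Suppose that it is $\beta$-uniformly stable. Let $\delta\in(0,1)$ and $p=\log(e^2/\delta)$. Then, with probability at least $1-\delta$,*
$$\Delta\le C\big(\Omega_m(\beta\sqrt p)+\beta p\log m\big).$$

*Proof sketch (full proof in Appendix A).* For each training point, we pass from $S$ to $\tilde S$ by resampling blocks of sizes $1,2,4,\dots$ around it. Once a block of $k$ points has been resampled, its original points are fresh data for the representation. Resampling $k$ more points moves their features by about $\beta\sqrt k$. This step therefore costs $\omega_k(\beta\sqrt k)$. ∎

For functions with values in $[0,1]$, part (b) and the classical Rademacher bound give the following. With probability at least $1-2\delta$, every $g\in\mathcal G$ satisfies
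$$\nu_S(g\circ\Phi_S)\le2\mathfrak R_m+\sqrt{\frac{\log(1/\delta)}{2m}}+C\big(\Omega_m(\beta\sqrt p)+\beta p\log m\big).$$
The first two terms are exactly those for a fixed representation.

## 4 Matching lower bounds for stable representations

Fix $\mathcal G$. Let $\Gamma_m(\alpha,\beta)$ be the supremum of $\mathbb E\operatorname{gap}(S)$ over all input spaces, distributions and representations that are $(\alpha,\beta)$-stable in mean square. Let $\Gamma_m^0$ be the same supremum over representations that do not depend on the sample. By symmetrization, $\Gamma_m^0\le2\mathfrak R_m$. The following is our main result.

**Theorem 2.** *For every family $\mathcal G$, every $m\ge2$ and all $\alpha\ge\beta$,*
$$\max\Big\{\Gamma_m^0,\ \omega_1(\alpha),\ \tfrac12\Omega^*(\beta)\Big\}\ \le\ \Gamma_m(\alpha,\beta)\ \le\ \Gamma_m^0+2\omega_1(\alpha)+10\,\Omega_m(\beta).$$

*Proof sketch (full proof in Appendix B).* The upper bound follows from Theorem 1. For the last term of the lower bound, divide the inputs into $k$ cells and attach a random sign to each input. An input in cell $l$ receives the feature $u_l$ or $u_l'$, according to the product of its sign and the signs of the *other* training points in that cell.

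All training points in a cell then receive the same feature, while test points receive both equally often. The gap is thus a Rademacher average on $k$ points, however large $m$ is. Each training point influences only one cell, so $u_l$ and $u_l'$ may be $\beta\sqrt k$ apart. ∎

The two sides differ by a factor $O(\log m)$. They differ by a constant factor whenever the terms of $\Omega_m(\beta)$ decay geometrically away from the largest one.

The representation just described is stable only in mean square. The next theorem shows that uniform stability permits no better bound in terms of the modulus.

Let $\mathcal G^T$ be the *pooled* family of functions $\frac1T\sum_{t=1}^Tg_t(u^t,y^t)$, with $g_t\in\mathcal G\cup\{0\}$. Its features lie in $\mathcal U^T$, with squared norm $\frac1T\sum_t\|u^t\|^2$.

**Theorem 3.** *The functions in $\mathcal G^T$ are 1-Lipschitz. Their Rademacher complexity is at most $\mathfrak R_k$, and their modulus is at most $2\omega_k$. For every $m$ and $\beta$, there are $T$, a distribution and a $\beta$-uniformly stable representation for which $\mathcal G^T$ has*
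$$\mathbb E\operatorname{gap}(S)\ge\Omega^*(\beta)/20.$$

Even without pooling, the price under uniform stability can be polynomially larger than $\beta$. By *linear heads* we mean the maps $u\mapsto\langle w,u\rangle$, with $\|w\|\le1$, on the unit ball.

**Theorem 4.** *Let $q$ be prime and $r=\lceil2\log m/\log q\rceil$. In each case below, some distribution and some $\beta$-uniformly stable representation satisfy the stated bound.*

*(a) For $q\le\beta^{-2/3}$, linear heads in dimension $q^2+1$ and the loss $|t|$,*
$$\mathbb E\sup_g\nu_S(g\circ\Phi_S)\ge c\beta\sqrt q/r.$$

*(b) For $q\le\beta^{-2/5}$, linear heads in dimension $q^2+2$ and a suitable 1-Lipschitz loss,*
$$\mathbb E\operatorname{gap}(S)\ge c\beta q/r.$$

*(c) For $q\le1/\beta$, $\mathcal U=[-1,1]$ and $\mathcal G=\{|u-h(y)|:h\in\mathcal H\}$, where $\mathcal H$ is a suitable set of at most $(2q)^{q^2}$ functions bounded by $\beta q$,*
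$$\mathbb E\operatorname{gap}(S)\ge c\beta q/r.$$

Theorems 3 and 4 are proved in Appendix C. We always have $r=O(\log m)$, and $r=O(1)$ when $q$ is at least a fixed power of $m$. Taking the largest admissible prime gives gaps of order $\beta^{2/3}/r$ in (a) and $\beta^{3/5}/r$ in (b).

## 5 Applications

### 5.1 Lipschitz heads

Suppose that $\mathfrak R_k\le A/\sqrt k$ for all $k$. By Lemma 1,
$$\Omega_m(\beta)\le\sum_{k=1,2,4,\dots}\min\{\beta\sqrt k,\,2A/\sqrt k\}\le C\sqrt{A\beta}.$$
The expected gap is therefore $O(A/\sqrt m+\alpha+\sqrt{A\beta})$, in any dimension.

Linear heads with the loss $|t|$ have $A=O(1)$ and, by Theorem 5 below, $\Omega^*(\beta)\ge c\sqrt\beta$. By Theorem 3, their pooled family pays $c\sqrt\beta$ for a uniformly stable representation. So the rate $m^{-1/2}$ holds for all such families of Lipschitz heads if and only if $\beta=O(1/m)$.

Up to logarithms, this already happens when a stable real-valued predictor is corrected by a function from a fixed class. Indeed, take $q$ of order $\beta^{-1/2}$ in Theorem 4(c). Massart's lemma and contraction give $\mathfrak R_k=O(\sqrt{\log(2/\beta)/k})$, while the gap is at least $c\sqrt\beta/r$.

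Next, suppose that $\mathcal G$ contains a $\beta$-cover of size $e^H$ in the supremum norm, with $H\ge1$. Massart's lemma gives $\omega_k(\beta\sqrt k)\le2\beta+\beta\sqrt{2(H+1)}$, and hence
$$\Omega_m(\beta)\le C\beta\sqrt H\log m.$$
By Theorem 4(c), this is optimal up to logarithms under uniform stability. Linear heads in dimension $d$ have $H\le d\log(3/\beta)$. By Theorem 4(b), their worst-case price under uniform stability is $\tilde\Theta(\beta\sqrt d)$ for $d\le\beta^{-4/5}$.

### 5.2 Linear heads and smooth networks

Smoothness lowers the price. Call a family $\mathcal F$ of 1-Lipschitz heads *$A$-regular*, with $A\ge1$, if for all finite sequences of points $u_i,u_i'$ and reals $c_i$,
$$\mathbb E\sup_f\Big|\sum_i\sigma_ic_if(u_i)\Big|\le A\|c\|_2,\qquad 
\mathbb E\sup_f\Big|\sum_i\sigma_i\big(f(u_i)-f(u_i')\big)\Big|\le A\Big(\sum_i\|u_i-u_i'\|^2\Big)^{1/2}.$$
Linear heads are 1-regular, since $\mathbb E\|\sum_i\sigma_iv_i\|^2=\sum_i\|v_i\|^2$.

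**Lemma 2.** *Let $\mathcal F$ be $A$-regular. Let each $\psi_i:\mathbb R\to\mathbb R$ be 1-Lipschitz with an $L$-Lipschitz derivative. Then*
$$\mathbb E\sup_f\Big|\sum_i\sigma_i\big(\psi_i(f(u_i))-\psi_i(f(u_i'))\big)\Big|\le4(1+L)A\Big(\sum_i\|u_i-u_i'\|^2\Big)^{1/2}.$$

Let $\psi$ be such a function with $\psi(0)=0$. By Lemma 2 and the usual contraction inequality, the absolutely convex hull of $\psi\circ\mathcal F$ is $4(1+L)A$-regular. Iterating from linear heads gives networks with smooth activations, of any fixed depth, whose regularity constant does not depend on width or dimension.

**Theorem 5.** *Let $\mathcal F$ be $A$-regular and $s\in[1,2]$. Suppose that each $\ell(\cdot,y)$ is 1-Lipschitz and satisfies $|\ell'(t,y)-\ell'(t',y)|\le2|t-t'|^{s-1}$ wherever the derivatives exist. Then*
$$\Omega_m(\beta)\le\frac{CA}{2-s}\,\beta^{s/2}\quad\text{if }s<2,\qquad \Omega_m(\beta)\le CA\,\beta\log\frac2\beta\quad\text{if }s=2.$$
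*Conversely, consider linear heads in dimension at least $\lceil\sqrt2/\beta\rceil+1$, with the loss $|t|^s/s$ on $[-1,1]$, continued linearly outside. They have $\Omega^*(\beta)\ge c\beta^{s/2}$.*

The proofs are in Appendix D. For linear heads in infinite dimension with this loss, Theorems 2 and 5 give, for each fixed $s\in[1,2)$,
$$\Gamma_m(\beta,\beta)=\Theta\big(m^{-1/2}+\beta^{s/2}\big).$$
Reuse thus matches the rate of sample splitting exactly when $\beta=O(m^{-1/s})$. For the logistic or squared loss, $\beta=O(m^{-1/2}/\log m)$ suffices.

### 5.3 Bagging

Bagging makes any algorithm stable (Soloff et al., 2024), and it shows why $\alpha$ and $\beta$ should be kept separate. Let $\mathcal A$ be an arbitrary symmetric algorithm that maps $n\le m/2$ points to a function $\mathcal X\to\mathcal U$. Let $\Phi_S$ be the average of $\mathcal A(B)$ over all subsamples $B$ of size $n$.

A fraction $n/m$ of the subsamples contain $z_1$, so we may take $\alpha=2n/m$. To bound $\beta$, fix $x$. Let $V_j$ be the squared $L_2$ norm of the order-$j$ part of the Hoeffding decomposition of $\mathcal A(B)(x)$, so that $\sum_jV_j\le1$. The order-$j$ part of $\Phi_S(x)$ has squared norm $V_j\binom nj/\binom mj$, and a fraction $j/m$ of it involves $z_1$. Hence
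$$\mathbb E\|\Phi_S(x)-\Phi_{S'}(x)\|^2\le\frac2m\sum_{j\ge1}j\Big(\frac nm\Big)^jV_j\le\frac{2n}{m^2}.$$

For regular heads with $A=O(1)$, the expected gap is therefore $O(m^{-1/2}+n/m)$ for a smooth loss and $O(n^{1/4}m^{-1/2}+n/m)$ for a Lipschitz loss. Both vanish whenever $n=o(m)$, with no stability assumption on $\mathcal A$. The bound quoted in the introduction, applied with uniform stability $2n/m$, requires $n=o(\sqrt m)$.

### 5.4 Contraction for data-dependent hypothesis sets

Let $S_\sigma$ be $S$ with $z_i$ replaced by $\tilde z_i$ whenever $\sigma_i=-1$. For a family of classes $\mathcal K_S$, Foster et al. (2019) define
$$\mathfrak R^\diamond_m(\mathcal K)=\frac1m\,\mathbb E\sup_{h\in\mathcal K_{S_\sigma}}\sum_i\sigma_ih(\tilde z_i).$$
In their Appendix E.1 they prove that $\mathbb E\sup_{h\in\mathcal K_S}\nu_S(h)\le2\mathfrak R^\diamond_m(\mathcal K)$. To remove a Lipschitz loss, they first enlarge the class to a union over subsamples. We show that contraction cannot be applied to $\mathfrak R^\diamond_m$ directly.

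Let $\mathcal K_S$ consist of linear heads on a $\beta$-uniformly stable representation. Put $v_i=\Phi_{S_\sigma}(\tilde x_i)$, and let $\bar v_i$ be its average over $\sigma_i$. Then $\|v_i-\bar v_i\|\le\beta/2$. As in the second-moment argument of Feldman and Vondrák (2018), for $i\ne j$ we have
$$\mathbb E\,\sigma_i\sigma_j\langle\bar v_i,\bar v_j\rangle=\mathbb E\big\langle\mathbb E_{\sigma_j}[\sigma_j\bar v_i],\,\mathbb E_{\sigma_i}[\sigma_i\bar v_j]\big\rangle\le\beta^2/4.$$
Thus $\mathfrak R^\diamond_m(\mathcal K)=\frac1m\mathbb E\|\sum_i\sigma_iv_i\|\le m^{-1/2}+\beta$.

Now take $\beta=m^{-1/2}$ and $q$ of order $m^{1/3}$ in Theorem 4(a). Writing $|\mathcal K|$ for the classes of absolute values, we obtain
$$\mathfrak R^\diamond_m(\mathcal K)\le2m^{-1/2},\qquad \mathfrak R^\diamond_m(|\mathcal K|)\ge c\,m^{-1/3}.$$
Composition with a 1-Lipschitz function increases the complexity by a factor of order at least $m^{1/6}$.

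## 6 Conclusion

The Rademacher modulus determines, for each family of heads, the price of training a stable representation and a head on one sample. For linear heads, the price ranges from about $\beta$ to $\sqrt\beta$ according to the smoothness of the loss.

Two questions remain open. First, Theorem 2 leaves a logarithmic factor when all scales contribute equally, as they do for smooth losses. Second, the characterization for each individual family concerns mean-square stability. Under uniform stability, our bound is optimal in terms of the modulus, but a particular family may do better. For a single linear head in unrestricted dimension and the worst Lipschitz loss, we only locate the exponent of $\beta$ in $[1/2,3/5]$.

## References

- O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2002.
- O. Bousquet, Y. Klochkov and N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. *COLT*, 2020.
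- Q. Chen, V. Syrgkanis and M. Austern. Debiased machine learning without sample-splitting for stable estimators. *NeurIPS*, 2022.
- R. DeVore. Deterministic constructions of compressed sensing matrices. *Journal of Complexity*, 2007.
- J. Fan and Y. Lei. High-probability generalization bounds for pointwise uniformly stable algorithms. *Applied and Computational Harmonic Analysis*, 2024.
- V. Feldman and J. Vondrák. Generalization bounds for uniformly stable algorithms. *NeurIPS*, 2018.
- V. Feldman and J. Vondrák. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. *COLT*, 2019.
- D. Foster, S. Greenberg, S. Kale, H. Luo, M. Mohri and K. Sridharan. Hypothesis set stability and generalization. *NeurIPS*, 2019. arXiv:1904.04755.
- D. Foster and V. Syrgkanis. Orthogonal statistical learning. *Annals of Statistics*, 2023.
- S. Kale, R. Kumar and S. Vassilvitskii. Cross-validation and mean-square stability. *ICS*, 2011.
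- M. Kearns and D. Ron. Algorithmic stability and sanity-check bounds for leave-one-out cross-validation. *Neural Computation*, 1999.
- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.
- T. Nguyen-Cung and B. T. Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026a.
- T. Nguyen-Cung and B. T. Nguyen. Algorithmic stability I: Concentration in Hilbert space. arXiv:2611.39677, 2026b.
- N. Nisan and A. Wigderson. Hardness vs randomness. *JCSS*, 1994.
- J. Soloff, R. F. Barber and R. Willett. Bagging provides assumption-free stability. *JMLR*, 2024.
- M. Tuci, L. Bastian, B. Dupuis, N. Navab, T. Birdal and U. Şimşekli. Stability, complexity and data-dependent worst-case generalization bounds. arXiv:2507.06775, 2025.
- A. van der Vaart and J. Wellner. Empirical processes indexed by estimated functions. *IMS Lecture Notes–Monograph Series* 55, 2007.

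## Appendix A. Proof of Theorem 1

### A.1 Decomposition

For $B\subseteq[m]$, let $S^B$ be $S$ with $z_i$ replaced by $\tilde z_i$ for all $i\in B$. Write $g_B=g\circ\Phi_{S^B}$ and $\nu_i(h)=\mathbb E_z[h(z)]-h(z_i)$.

For each power of two $k$, cut $[m]$ into consecutive blocks of length $k$, the last possibly shorter. For $k<m$, there are at most $2m/k$ blocks of level $k$. Each such block $B$ lies in a block $B^+$ of level $2k$, and $|B^+\setminus B|\le k$.

Telescope along the chain of blocks from $\{i\}$ to $[m]$, and sum over $i$. This gives
$$m\Delta\le\sum_{i=1}^m\sup_g|\nu_i(g_\emptyset-g_{\{i\}})|+\sum_{k<m}\ \sum_{B\text{ of level }k}Z_B,\tag{1}$$
where
$$Z_B=\sup_g\Big|\sum_{i\in B}\nu_i(g_B-g_{B^+})\Big|.$$

Fix a block $B$ of level $k$. For $i\in B$, put $u_i=\Phi_{S^B}(x_i)$ and $u_i'=\Phi_{S^{B^+}}(x_i)$. Let $a_B^2=\frac1k\sum_{i\in B}\|u_i-u_i'\|^2$. The points $(z_i)_{i\in B}$ are independent of the pair $(S^B,S^{B^+})$. Symmetrization, conditionally on this pair, gives for every $p\ge1$
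$$\|Z_B\|_p\le2\|W_B\|_p,\qquad W_B=\sup_g\Big|\sum_{i\in B}\sigma_i\big(g(u_i,y_i)-g(u_i',y_i)\big)\Big|.\tag{2}$$
If $|B|<k$, pad it with pairs of equal points. By Definition 2 and Lemma 1, for every $a>0$,
$$\mathbb E_\sigma W_B\le k\,\omega_k(a_B)\le k(1+a_B/a)\,\omega_k(a).\tag{3}$$

### A.2 Proof of part (a)

Fix $i\in B$. Condition on $x_i$ and on the coordinates that $S^B$ and $S^{B^+}$ have in common. Then $u_i$ and $u_i'$ are independent copies of a function of at most $k$ independent points. Hence $\mathbb E\|u_i-u_i'\|^2$ is twice the expected conditional variance of $u_i$.

Apply the Efron–Stein inequality to each coordinate in an orthonormal basis. Since $x_i$ is a fresh input for $S^B$, we obtain
$$\mathbb E\|u_i-u_i'\|^2\le k\beta^2.\tag{4}$$
Thus $\mathbb Ea_B\le\beta\sqrt k$. By (2) and (3) with $a=\beta\sqrt k$, we have $\mathbb EZ_B\le4k\,\omega_k(\beta\sqrt k)$. The double sum in (1) therefore has expectation at most $8m\,\Omega_m(\beta)$.

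Each term of the first sum in (1) has expectation at most
$$\mathbb E\,\omega_1\big(\|\Phi_S(x)-\Phi_{S^{\{i\}}}(x)\|\big)+\mathbb E\,\omega_1\big(\|\Phi_S(x_i)-\Phi_{S^{\{i\}}}(x_i)\|\big).$$
By Lemma 1, this is at most $2\omega_1(\beta)+2\omega_1(\alpha)$. Since $\omega_1(\beta)\le\Omega_m(\beta)$, part (a) follows. ∎

### A.3 Proof of part (b)

Use the same conditioning as above. Under uniform stability, (4) holds conditionally. Moreover, $\|u_i-u_i'\|$ is a function of at most $2k$ independent points, each of which changes it by at most $\beta$. By McDiarmid's inequality, its $L_p$ norm is at most $C\beta\sqrt{pk}$. The triangle inequality in $L_{p/2}$ then gives $\|a_B\|_p\le C\beta\sqrt{pk}$.

We use the concentration inequality for Rademacher processes (Ledoux and Talagrand, 1991, Theorem 4.7) in its moment form. For bounded $V\subseteq\mathbb R^k$,
$$\Big\|\sup_{v\in V}|\langle\sigma,v\rangle|\Big\|_p\le\mathbb E\sup_{v\in V}|\langle\sigma,v\rangle|+C\sqrt p\,\sup_{v\in V}\|v\|_2.$$
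The vectors that define $W_B$ have norm at most $\sqrt k\,a_B$. Applying (2), and (3) with $a=\beta\sqrt{pk}$, we get
$$\|Z_B\|_p\le Ck\big(\omega_k(\beta\sqrt{pk})+\beta p\big).$$
The first sum in (1) is at most $2m\beta$. Hence $\|\Delta\|_p\le C(\Omega_m(\beta\sqrt p)+\beta p\log m)$. By Markov's inequality, $\mathbb P(\Delta>e\|\Delta\|_p)\le e^{-p}\le\delta$. ∎

## Appendix B. Proof of Theorem 2

Given $\tilde S$, the representation $\Phi_{\tilde S}$ is fixed. So $\mathbb E\operatorname{gap}(S)\le\Gamma_m^0+\mathbb E\Delta$, and Theorem 1(a) gives the upper bound. The lower bound $\Gamma_m^0$ holds because fixed representations are stable.

**The term $\omega_1(\alpha)$.** Fix $u,u'$ with $\|u-u'\|\le\alpha$. Let inputs be uniform on $[0,1]$, all with the same label $y$. Set $\Phi_S(x)=u$ if $x$ occurs in $S$, and $\Phi_S(x)=u'$ otherwise. This representation is $(\alpha,\beta)$-stable in mean square, and its gap is $\sup_g|g(u,y)-g(u',y)|$. Now take the supremum over $u,u',y$.

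**The term $\Omega^*(\beta)$.** Fix $k$ and triples $(u_l,u_l',y_l)_{l\le k}$ with $\frac1k\sum_l\|u_l-u_l'\|^2\le\beta^2k$. Let $x=(l,j,b)$ be uniform on $[k]\times[0,1]\times\{\pm1\}$, with label $y_l$. Define
$$\Phi_S(l,j,b)=\begin{cases}u_l&\text{if }\ b\prod_{i:\ l_i=l,\ j_i\ne j}b_i=1,\\ u_l'&\text{otherwise.}\end{cases}$$

We first check stability. Replacing $z_1$ changes the feature of a fresh input in cell $l$ only if the old or the new point lies in cell $l$ and has sign $-1$. For each $l$, this has probability at most $1/k$. At the input $x_1$, only the new point matters, and the probability is $1/(2k)$. In both cases the mean squared change is at most $\beta^2$.

We next compute the gap. Let $N_l$ be the number of training points in cell $l$, and let $\chi_l$ be the product of their signs. Give empty cells fresh uniform signs. Then $\chi$ is uniform on $\{\pm1\}^k$ and independent of $(N_l)_l$.

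Almost surely the $j_i$ are distinct, so every training point in cell $l$ receives the feature selected by $\chi_l$. A test point in that cell receives each of the two features with probability $1/2$. Put
$$c_l(g)=\tfrac12\big(g(u_l,y_l)+g(u_l',y_l)\big),\qquad d_l(g)=g(u_l,y_l)-g(u_l',y_l).$$
With cell probabilities $\pi_l=1/k$, we have
$$\nu_S(g\circ\Phi_S)=\sum_l\Big(\pi_l-\frac{N_l}m\Big)c_l(g)-\frac12\sum_l\frac{N_l}m\chi_l\,d_l(g).$$
Since $\mathbb E[N_l/m\mid\chi]=\pi_l$, Jensen's inequality gives
$$\mathbb E\operatorname{gap}(S)\ge\frac12\,\mathbb E_\chi\sup_g\Big|\sum_l\pi_l\chi_l\,d_l(g)\Big|.\tag{5}$$
The supremum of the right side over the triples and over $k$ is $\Omega^*(\beta)/2$. ∎

## Appendix C. Proofs of Theorems 3 and 4

In these constructions, a data point is determined by a uniform pair $(j,b)\in J\times\{\pm1\}$, where $J$ is finite and $|J|\ge m^2$. Let $E$ be the event that $j_1,\dots,j_m$ are distinct. Then $\mathbb P(E)\ge1/2$. We call $j$ *unseen* if it does not occur in $S$. At least half of $J$ is unseen.

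### C.1 Proof of Theorem 3

The Lipschitz property and the bound on the Rademacher complexity follow from the triangle and Cauchy–Schwarz inequalities. For the modulus, suppose that coordinate $t$ moves by a root-mean-square distance $a_t$, with $\frac1T\sum_ta_t^2\le a^2$. By Lemma 1, $\frac1T\sum_t\omega_k(a_t)\le2\omega_k(a)$.

Lemma 1 also gives $\omega_k(\beta\sqrt{k/2})\ge\omega_k(\beta\sqrt k)/2$. We can therefore choose $k$ and triples such that, with $d_l$ as in Appendix B,
$$\frac1k\sum_l\|u_l-u_l'\|^2\le\frac{\beta^2k}2,\qquad \mathbb E\sup_g\Big|\frac1k\sum_l\sigma_ld_l(g)\Big|\ge\frac25\Omega^*(\beta).$$

Index the $T$ coordinates by all maps $t:J\to[k]$. In coordinate $t$, the input $(j,b)$ has label $y_{t(j)}$. Its feature is $u_{t(j)}$ if
$$b\prod_{i:\ t(j_i)=t(j),\ j_i\ne j}b_i=1,$$
and is $u'_{t(j)}$ otherwise.

A training point with index $j'$ affects coordinate $t$ at $j$ only if $j'\ne j$ and $t(j')=t(j)$. For $j'\ne j$, pairwise independence gives
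$$\frac1T\sum_t\mathbf 1[t(j')=t(j)]\,\|u_{t(j)}-u'_{t(j)}\|^2\le\beta^2/2.$$
A replacement involves two training points, so the representation is $\beta$-uniformly stable.

Condition on $E$. Each $j_i$ is still uniform, so the proof of (5) applies to coordinate $t$, with $\pi_l=|t^{-1}(l)|/|J|$. These probabilities average to $1/k$ over $t$, and the right side of (5) is convex in $\pi$. The average expected gap of the coordinates is therefore at least $\Omega^*(\beta)/5$.

The gap of $\mathcal G^T$ is at least half the average gap of the coordinates. To see this, choose a near-maximizer in each coordinate, keep those whose deviations have the sign with the larger total, and replace the others by zero. Multiplying by $\mathbb P(E)\ge1/2$ gives $\Omega^*(\beta)/20$. ∎

### C.2 Proof of Theorem 4

Let $J$ be the set of polynomials of degree at most $r$ over $\mathbb F_q$, so that $|J|=q^{r+1}\ge m^2$. Let $L_j\subseteq\mathbb F_q^2$ be the graph of $j$. Then $|L_j|=q$, and $|L_j\cap L_{j'}|\le r$ for $j\ne j'$. Let $v_j=q^{-1/2}\mathbf 1_{L_j}$, a unit vector in $\mathbb R^{q^2}$.

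**Part (a).** Put $\rho=\beta\sqrt q/(4r)$, so that $\rho\le1/q$. For signs $\eta_l$, $l\in\mathbb F_q^2$, to be chosen below, define
$$\xi_S(j)=\frac1{\sqrt q}\sum_{l\in L_j}\eta_l\prod_{i:\ l\in L_{j_i},\ j_i\ne j}b_i,\qquad \Phi_S(j,b)=\frac1{\sqrt2}\big(v_j,\ \rho\,b\,\xi_S(j)\big).$$
Since $|\xi_S|\le\sqrt q$, the features lie in the unit ball. A replacement changes at most $2r$ terms of the sum, and so changes $\xi_S(j)$ by at most $4r/\sqrt q$. The representation is therefore $\beta$-uniformly stable.

Let $\chi_l=\eta_l\prod_{i:\ l\in L_{j_i}}b_i$ and $w=2^{-1/2}(\rho\chi,-1)$. Then $\|w\|^2=(\rho^2q^2+1)/2\le1$, and
$$\langle w,\Phi_S(j,b)\rangle=\frac\rho2\big(\langle\chi,v_j\rangle-b\,\xi_S(j)\big).$$
On $E$, we have $\langle\chi,v_{j_i}\rangle=b_i\xi_S(j_i)$, so $w$ has zero training loss. For unseen $j$, we have $\langle\chi,v_j\rangle=\xi_S(j)$, so the loss averaged over $b$ is $\frac\rho2|\xi_S(j)|$.

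For uniformly random $\eta$, Khintchine's inequality gives $\mathbb E_\eta|\xi_S(j)|\ge c$ for every $S$ and $j$. Outside $E$, the zero head shows that $\sup_g\nu_S(g\circ\Phi_S)\ge0$. Hence some fixed $\eta$ has $\mathbb E\sup_g\nu_S(g\circ\Phi_S)\ge c\rho$.

**Parts (b) and (c): a common construction.** We replace parities by angles. Put $\rho=\beta q/(\pi r)$, so that $\rho\le1$, and let $n_i=\mathbf 1[b_i=-1]$. Define
$$\varphi_S(j)=\frac\pi q\sum_{i:\ j_i\ne j}n_i\,|L_j\cap L_{j_i}|,\qquad \theta_l=\frac\pi q\sum_{i:\ l\in L_{j_i}}n_i.$$
A replacement changes $\varphi_S(j)$ by at most $\pi r/q=\beta/\rho$. On $E$,
$$\sum_{l\in L_j}\theta_l=\begin{cases}\varphi_S(j)+\pi n_i&\text{if }j=j_i,\\ \varphi_S(j)&\text{if }j\text{ is unseen.}\end{cases}\tag{6}$$

**Part (b).** Let $j$ be the input and $b$ the label. Define
$$\Phi_S(j)=\frac1{\sqrt2}\big(v_j,\ \rho\cos\varphi_S(j),\ \rho\sin\varphi_S(j)\big),\qquad \ell(t,b)=\frac\rho2\,b\,\sin\frac{2t}\rho.$$
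The representation is $\beta$-uniformly stable and the loss is 1-Lipschitz. A test label is independent of its input, so every head has expected loss zero.

For $\gamma\in[0,2\pi]$, let $\theta_l^\gamma\in[-\pi,\pi]$ be congruent to $\theta_l+\gamma/q$ modulo $2\pi$. Consider the head
$$w_\gamma=\frac1{\sqrt2}\big(\rho\sqrt q\,\theta^\gamma,\ \cos\gamma,\ -\sin\gamma\big).$$
It is admissible, since $\|w_\gamma\|^2\le(\pi^2\rho^2q^3+1)/2\le(\beta^2q^5+1)/2\le1$. By (6), on $E$ its loss at the $i$th training point is
$$\frac\rho2\sin(t+\cos t),\qquad t=\varphi_S(j_i)+\gamma.$$
Finally,
$$\frac1{2\pi}\int_0^{2\pi}\sin(t+\cos t)\,dt=\frac1{2\pi}\int_0^{2\pi}\cos t\,\sin(\cos t)\,dt\ge\frac{\sin1}2.$$
Averaging over $\gamma$ shows that $\operatorname{gap}(S)\ge\rho\sin(1)/4$ on $E$.

**Part (c).** Let $(j,b)$ be the input and $j$ the label. For $\eta\in\{0,\pi/2\}$, define
$$\Phi_S(j,b)=\rho\,b\cos(\varphi_S(j)+\eta).$$
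This representation is $\beta$-uniformly stable. Let $\mathcal H$ consist of the functions
$$h_\vartheta(j)=\rho\cos\Big(\sum_{l\in L_j}\vartheta_l+\eta\Big),$$
where each $\vartheta_l$ is a multiple of $\pi/q$. There are at most $(2q)^{q^2}$ of them.

By (6), on $E$ the function $h_\theta$ has zero training loss. At an unseen $j$, its loss averaged over $b$ is $\rho|\cos(\varphi_S(j)+\eta)|$. Since $|\cos t|+|\sin t|\ge1$, one of the two values of $\eta$ gives $\mathbb E\operatorname{gap}(S)\ge\rho/8$. ∎

## Appendix D. Proofs of Lemma 2 and Theorem 5

We use two contraction inequalities. The first is from Ledoux and Talagrand (1991, Theorem 4.12). If the $\psi_i$ are $\mu$-Lipschitz and vanish at zero, then for bounded $V\subseteq\mathbb R^k$,
$$\mathbb E\sup_{v\in V}\Big|\sum_i\sigma_i\psi_i(v_i)\Big|\le2\mu\,\mathbb E\sup_{v\in V}\Big|\sum_i\sigma_iv_i\Big|.\tag{7}$$
The second is from Maurer (2016). If $h_i(f)-h_i(\tilde f)\le\|\phi_i(f)-\phi_i(\tilde f)\|_2$ for all $i,f,\tilde f$, where the $\phi_i$ are vector-valued, then
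$$\mathbb E\sup_f\sum_i\sigma_ih_i(f)\le\sqrt2\,\mathbb E\sup_f\sum_{i,j}\sigma_{ij}\,\phi_i(f)_j.\tag{8}$$

### D.1 Proof of Lemma 2

Adding the zero function to $\mathcal F$ does not affect its regularity, so assume that it is present. Put
$$a_i=\|u_i-u_i'\|,\qquad D_i(f)=f(u_i)-f(u_i'),\qquad h_i(f)=\psi_i(f(u_i))-\psi_i(f(u_i')).$$
We have $|D_i(f)|\le a_i$. For $|D|\le a_i$, the function $(t,D)\mapsto\psi_i(t+D)-\psi_i(t)$ is 1-Lipschitz in $D$ and $La_i$-Lipschitz in $t$. So (8) applies with
$$\phi_i(f)=\sqrt2\,\big(D_i(f),\ La_if(u_i')\big).$$
By regularity, $\mathbb E\sup_f\sum_i\sigma_ih_i(f)\le2(1+L)A\|a\|_2$. Since $h_i(0)=0$, inserting absolute values costs at most a factor of two. ∎

### D.2 Proof of Theorem 5

**Upper bound.** Subtracting $\ell(0,y)$ from the loss does not change the modulus. Hence (7) gives $\omega_k(a)\le4A/\sqrt k$ for all $a$. The levels with $\beta\sqrt k>1$ therefore contribute at most $CA\beta$ to $\Omega_m(\beta)$.

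Now let $a\le1$ and $\tau=\max\{a,k^{-1/2}\}$. Define
$$\ell_\tau(t,y)=\frac1\tau\int_0^\tau\ell(t+v,y)\,dv.$$
This function is 1-Lipschitz, and its derivative is $2\tau^{s-2}$-Lipschitz. By Lemma 2, its contribution to $\omega_k(a)$ is at most $4(1+2\tau^{s-2})Aa/\sqrt k$.

The remainder $\ell-\ell_\tau$ is $2\tau^{s-1}$-Lipschitz. We can bound its contribution either pointwise or by (7), after subtracting its value at zero. This gives at most
$$8A\tau^{s-1}\min\{a,k^{-1/2}\}=8A\tau^{s-2}a/\sqrt k.$$
Since $\tau\le1$, we conclude that $\omega_k(a)\le20A\tau^{s-2}a/\sqrt k$. At $a=\beta\sqrt k$, this reads
$$\omega_k(\beta\sqrt k)\le20A\,\beta^{s/2}\max\Big\{\beta k,\frac1{\beta k}\Big\}^{-(2-s)/2}.$$
For $s<2$, the sum over powers of two is bounded by two geometric series, and is at most $CA\beta^{s/2}/(2-s)$. For $s=2$, at most $1+2\log_2(1/\beta)$ levels satisfy $\beta\sqrt k\le1$, and each contributes at most $20A\beta$.

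**Lower bound.** Let $k=\lceil\sqrt2/\beta\rceil$ and $\tau=k^{-1/2}$, and let $e_0,\dots,e_k$ be orthonormal. Put
$$u_l=\frac{e_l+\tau e_0}{\sqrt2},\qquad u_l'=\frac{e_l-\tau e_0}{\sqrt2},\qquad w_\sigma=\frac1{\sqrt2}\Big(e_0+\tau\sum_{l=1}^k\sigma_le_l\Big).$$
All these vectors lie in the unit ball, and $\|u_l-u_l'\|=\sqrt2\,\tau\le\beta\sqrt k$. We have
$$\langle w_\sigma,u_l\rangle=\frac{\tau(\sigma_l+1)}2,\qquad \langle w_\sigma,u_l'\rangle=\frac{\tau(\sigma_l-1)}2.$$
With the head $w_\sigma$, every summand in Definition 2 equals $\tau^s/s$. Hence $\Omega^*(\beta)\ge\tau^s/s\ge c\beta^{s/2}$. ∎
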